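# Scalar-Gain Distributed Observers for Oscillatory Leaders: Non-Pathological Sampling Periods Can Be Doubly Exponentially Rare

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Shu and Chen characterized the sampling periods at which their scalar-gain distributed time- and event-triggered observer can be made to converge. We ask how many such periods can be guaranteed. The network is a leader-rooted digraph, and the leader has no exponentially unstable mode and at most $m$ oscillation frequencies. The graph enters through a number $\delta\in(0,1/2]$, which equals $1/2$ exactly when the leader-following matrix has a real spectrum. We prove that the non-pathological periods have density at least $(\delta/48)^{2^{m-1}}$, whatever the frequencies, and we construct leaders for which the density is at most $(16\delta)^{2^{m-1}}$. On every fixed graph, the worst-case density is doubly exponentially small in $m$. Its negative logarithm has order $2^m$ if $\delta<1/2$, and lies between constant multiples of $2^m/m$ and $2^m$ if $\delta=1/2$. Real scalar node gains and edge weights cannot remove the doubly exponential decay. Corresponding bounds are given for the gap that follows the first window of non-pathological periods.

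## I. Introduction

Distributed observers are a standard tool in cooperative control [2]. They let a network of followers reconstruct the state of a leader
$$\dot v(t)=Sv(t),\qquad v(t)\in\mathbb R^n, \tag{1}$$
which only some followers can measure. In a digital implementation, convergence depends on the sampling period $h$.

For a single linear plant, the periods that destroy controllability or observability form a discrete set [3, Section 3.2]. In a network, the usable periods also depend on the spectrum of the graph [4], and many designs require $h$ to lie below a sufficient bound [5], [6].

Wang, Shu and Chen [1] replaced such bounds by a necessary and sufficient condition for their mixed time- and event-triggered observer. For a sinusoidal leader, the condition admits infinitely many windows of periods beyond the initial interval of small ones. On an undirected graph, a single frequency leaves half of all periods usable. The condition tests one period at a time, however. It does not say how much of the time axis remains when there are several frequencies, or where the second window begins.

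These are questions of one-sided simultaneous approximation. Their symmetric counterpart is well understood. Dou et al. [7] asked how rarely $m$ cosines with integer frequencies can agree in sign. Zang et al. [8] and Giannitsi and Madrid [9] showed that the least proportion is $4^{-m}$, up to a polynomial factor. On undirected graphs, the sampling problem is the same question for sines. The origin then lies at a corner of the target region, and the symmetric bounds do not apply. To our knowledge, the order of this one-sided problem has not been determined before.

The closest methods come from the geometry of numbers. Hensley [10] used simultaneous approximation to enlarge the small coordinates of a point while keeping its large coordinates almost fixed. This idea gives doubly exponential bounds for lattice polytopes [10]–[13], and we adapt it in Theorem 1. The extremal examples in that subject use Sylvester-type sequences [13], [14]. Used directly here, they require the graph parameter $\delta$ to be at most $1/(m-1)$. Our construction brings in the frequencies a few at a time, and therefore works on every fixed graph.

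This paper quantifies the worst-case benefit of the exact condition in [1]. For leader-rooted graphs, and leaders with at most $m$ frequencies and no exponentially unstable mode, the contributions are the following.

1. The non-pathological periods fill a fraction at least $(\delta/48)^{2^m-1}$ of every interval $(0,T)$. Their density is at least $(\delta/48)^{2^{m-1}}$.
2. Both exponents are optimal as $\delta\to0$. On each fixed graph the worst-case density is $\exp(-\Theta(2^m))$, except that a factor $m$ in the exponent remains undetermined when $\delta=1/2$.
3. For the leaders giving our density bounds, the exact condition admits only the small periods and their translates by the leader's period.
4. Doubly exponential decay persists with arbitrary real scalar node gains and edge weights, including the diagonal scaling proposed in [1].
5. The second window can begin doubly exponentially later than the first one ends.

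Section II states the problem and three lemmas. Section III treats the density, and Section IV the gap between windows. Section V gives examples, and Section VI concludes.

**Notation:** For real $x$, $\{x\}\in[0,1)$ is its fractional part and $\langle x\rangle$ its distance to the nearest integer. The Lebesgue measure of a set $A$ is $|A|$. The imaginary unit is $\jmath$, and $\otimes$ is the Kronecker product. Empty sums are $0$ and empty products are $1$.

## II. Objective Formulation

### A. Graph theory

The leader is vertex $0$ of a digraph, and the followers are vertices $1,\dots,N$. Follower $i$ receives data from the vertices in $\mathcal N_i$. The leader-following matrix $H$ is the Laplacian without the leader's row and column.

**Assumption 1.** Every follower can be reached from vertex $0$.

Under this assumption, every eigenvalue $\nu$ of $H$ has a positive real part [2]. Put
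$$\theta=\max_\nu|\operatorname{Arg}\nu|,\qquad \delta=\frac12-\frac\theta\pi\in\Big(0,\frac12\Big]. \tag{2}$$
In particular, $\delta=1/2$ when the links between followers are undirected.

**Remark 1.** Arbitrarily small values of $\delta$ occur. For a directed ring with one follower attached to the leader, $z=1-\nu$ solves $z^{N-1}(1+z)=1$. Fix $\varphi\in(0,\pi)$, choose $\varphi_N\in\frac{2\pi}{N-1}\mathbb Z$ tending to $\varphi$, and substitute $z=e^{\jmath\varphi_N+y/(N-1)}$. The equation tends to $e^y(1+e^{\jmath\varphi})=1$. Hurwitz's theorem gives eigenvalues tending to $1-e^{\jmath\varphi}$. Since $\varphi$ can be arbitrarily small, $\delta\to0$ as $N\to\infty$.

### B. Mixed time- and event-triggered observers

Let $t_k=kh$. On $[t_k,t_{k+1})$, the observer of [1] is
$$\dot\eta_i(t)=S\eta_i(t)+\mu\sum_{j\in\mathcal N_i}\big(\hat\eta_j(t_k)-\hat\eta_i(t_k)\big), \tag{3}$$
where $\mu>0$, $\hat\eta_0(t_k)=v(t_k)$ and $\hat\eta_i(0)=\eta_i(0)$.

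For $k\ge1$, follower $i$ takes $\hat\eta_i(t_k)=e^{Sh}\hat\eta_i(t_{k-1})$ if this prediction is within $\varrho_i(t_k)$ of $\eta_i(t_k)$. Otherwise it broadcasts $\eta_i(t_k)$, which becomes $\hat\eta_i(t_k)$. The thresholds $\varrho_i$ are fixed, positive and bounded, and they tend to zero.

Stack the errors $\eta_i-v$ into $\tilde\eta$, and the errors $\eta_i-\hat\eta_i$ into $\bar\eta$. Integration gives
$$\tilde\eta(t_{k+1})=F\tilde\eta(t_k)+G\bar\eta(t_k),\qquad G=\mu H\otimes\int_0^he^{S\tau}d\tau,\qquad F=I_N\otimes e^{Sh}-G, \tag{4}$$
with $\|\bar\eta_i(t_k)\|\le\varrho_i(t_k)$. We call $h>0$ *non-pathological* if some $\mu>0$ gives $\tilde\eta(t)\to0$ from every initial condition. Let $\mathcal H$ be the set of these periods.

**Assumption 2.** No eigenvalue of $S$ has a positive real part. The set of its nonzero imaginary eigenvalues is $\{\pm2\pi\jmath f_q:1\le q\le m\}$, where $m\ge1$ and $f_q>0$.

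Let $\mathcal S_m$ be the class of real matrices, of any size, that satisfy Assumption 2. The frequencies may repeat, and $f_1$ denotes the largest. Our objective is to bound
$$\rho_T(S)=\frac{|\mathcal H\cap(0,T)|}{T},\qquad d(S)=\lim_{T\to\infty}\rho_T(S),\qquad d_m=\inf_{S\in\mathcal S_m}d(S).$$

### C. Technical lemmas

The first lemma is essentially Theorems 1 and 2 and Corollary 2 of [1], restated for $\mathcal S_m$. Appendix A gives a proof.

**Lemma 1.** Under Assumptions 1 and 2, a period $h>0$ belongs to $\mathcal H$ if and only if
$$0<\{f_qh\}<\delta,\qquad q=1,\dots,m. \tag{5}$$

By the Kronecker–Weyl theorem, each half of the line $h\mapsto(f_1h,\dots,f_mh)$ is equidistributed modulo one in the subtorus that is the closure of the line. Each coordinate is uniformly distributed there, so the boundary of $(0,\delta)^m$ has Haar measure zero. Hence $d(S)$ exists, and the real solutions of (5) have density $d(S)$ on both half-lines.

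The second lemma is Dirichlet's pigeonhole argument, recalled in Appendix B.

**Lemma 2.** Let $L_1,\dots,L_l$ be positive integers with product $Q$, and let
$$B=\{s\in\mathbb R:\langle f_is\rangle<1/L_i\text{ for }i\le l\}.$$
Then $B$ meets $[\tau,Q\tau]$ for every $\tau>0$, and $|B\cap(0,T)|\ge T/Q$ for every $T>0$.

The third lemma estimates a recursion with limited memory. It is proved in Appendix C.

**Lemma 3.** Let $m\ge2$, and let $p(j)\in\{1,\dots,j-1\}$ for $2\le j\le m$. Suppose that nonnegative numbers $u_j,g_j$ satisfy $u_1\ge g_1$ and
$$u_j\ge g_j+\sum_{l=p(j)}^{j-1}u_l,\qquad 2\le j\le m.$$
Then
$$u_m\ge g_m+\sum_{i<m}(1-\varepsilon_i)2^{m-1-i}g_i,\qquad\text{where}\quad \varepsilon_i=\sum_{j\le m:\ p(j)>i}2^{p(j)-j}.$$

## III. Non-Pathological Sampling and the Density Analysis

### A. A guarantee that is independent of the frequencies

**Theorem 1.** Under Assumptions 1 and 2,
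$$\rho_T(S)\ge(\delta/48)^{2^m-1}\quad\text{for every }T>0, \tag{6}$$
and
$$d(S)\ge(\delta/48)^{2^{m-1}}. \tag{7}$$

*Proof:* Order the frequencies so that $f_1\ge\dots\ge f_m$. We move the phases into $(0,\delta)$ one at a time, barely disturbing those already placed.

Let $r=\lceil1/\delta\rceil$, so that $1/r\le\delta$ and $32r\le48/\delta$. Define positive integers recursively by
$$Q_j=\prod_{i<j}2^{j-i}E_i,\qquad E_j=2^{j+1}rQ_j.$$
Then $Q_1=1$ and $Q_{j+1}=2^jQ_jE_j=2^{2j+1}rQ_j^2$. By induction,
$$Q_{j+1}=4^{-j}(32r)^{2^j-1}. \tag{8}$$

For $1\le j\le m+1$, put
$$B_j=\{s\in\mathbb R:\langle f_is\rangle<2^{i-j}/E_i\text{ for all }i<j\}.$$
For $j\le m$, Lemma 2 with $\tau=1/(f_jE_j)$ provides $s_j\in B_j$ such that
$$1/E_j\le f_js_j\le Q_j/E_j=2^{-j-1}/r.$$
Let $\xi_l=s_1+\dots+s_l$. Because the frequencies are ordered,
$$1/E_q\le f_q\xi_q\le\sum_{j\le q}f_js_j<1/(2r). \tag{9}$$

Now let $q\le l\le m$ and $s\in B_{l+1}$. The distance from $f_q(s_{q+1}+\dots+s_l+s)$ to the nearest integer is less than $\sum_{j>q}2^{q-j}/E_q=1/E_q$. Together with (9), this shows that $f_q(\xi_l+s)$ is congruent modulo one to a number in $(0,1/r)$. Therefore
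$$0<\{f_q(\xi_l+s)\}<\delta\qquad\text{for }q\le l,\ s\in B_{l+1}. \tag{10}$$

**Finite horizon.** Let $l$ be the number of indices with $f_qT>\delta$. For $q>l$, condition (5) holds throughout $(0,T)$. Thus $\rho_T=1$ if $l=0$.

If $l\ge1$, then (9) gives $\xi_l<\delta/(2f_l)<T/2$. By (10),
$$\xi_l+\big(B_{l+1}\cap(0,T/2)\big)\subset\mathcal H\cap(0,T).$$
Lemma 2 and (8) yield $\rho_T\ge1/(2Q_{l+1})\ge(32r)^{-(2^l-1)}$, which implies (6).

**Density.** For $m=1$ the density is $\delta$, so let $m\ge2$. Put
$$B=\{s\in B_m:\langle f_ms\rangle<1/(2r)\},\qquad B^+=\{s\in B:\{f_ms\}<1/(2r)\}.$$
If $s\in B$, then $s$ or $-s$ lies in $B^+$. Lemma 2 therefore gives
$$|B^+\cap(-T,T)|\ge|B\cap(0,T)|\ge T/(2rQ_m).$$

Every point of $\xi_{m-1}+B^+$ satisfies (5). For $q<m$ this is (10), and for $q=m$ it follows from $0<f_m\xi_{m-1}<1/(2r)$. The solutions of (5) have the same density on both half-lines, so
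$$d(S)\ge\frac1{4rQ_m}\ge(32r)^{-2^{m-1}}.$$
This proves (7). ∎

### B. Leaders with one window per period

We next show that a doubly exponential loss is unavoidable. For $m\ge2$, define
$$\Phi_m=\max\Big\{(16\delta)^{-(2^{m-1}-1)},\ \ 2^{(1-2\delta)2^{m-5}},\ \ 2^{2^{m-5}/m}\Big\}. \tag{11}$$

**Theorem 2.** Let $m\ge2$ and $0<\delta\le1/2$. There are positive integers $f_1,\dots,f_m$, with $f_m=1$ and largest element $f_1\ge\Phi_m$, such that a real $h$ satisfies (5) if and only if $0<\{h\}<\delta/f_1$.

Consequently, on a graph satisfying Assumption 1 with this $\delta$, the leader
$$S=2\pi\operatorname{diag}(f_1,\dots,f_m)\otimes\begin{bmatrix}0&1\\-1&0\end{bmatrix}$$
has
$$\mathcal H=\bigcup_{k=0}^{\infty}\Big(k,\ k+\frac{\delta}{f_1}\Big).$$

An integer relation among the frequencies gives a congruence among the phases $\{f_qh\}$. If both sides lie in $(0,1)$, the congruence is an equality. Each such equality forces some phases to be small, which permits larger coefficients in the next relation.

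To organize these relations, define a *schedule* to consist of integers $p(i)\in\{1,\dots,i-1\}$ and $K_i\ge1$ for $2\le i\le m$, and real numbers $\kappa_j\ge0$ for $1\le j<m$. Index $i$ enters at step $p(i)$. The indices entering and waiting at step $j$ are, respectively,
$$C_j=\{i:p(i)=j\},\qquad W_j=\{i:p(i)<j<i\}.$$
Starting from $a_1=1$, define recursively in $i$
$$c_{j,i}=K_i\,a_{p(i)}\prod_{p(i)<l<j}(1+\kappa_la_l)\quad(p(i)<j\le i),\qquad a_i=c_{i,i}. \tag{12}$$
The schedule is *admissible* if the following hold for each $j<m$:

- (A1) $\kappa_j+\sum_{i\in C_j}K_i\le1/\delta$.
- (A2) $\kappa_jc_{j,i}$ is an integer for every $i\in W_j$.
- (A3) $\kappa_j>0$ or $C_j\ne\emptyset$.

**Lemma 4.** Every admissible schedule yields positive integers $f_1,\dots,f_m$, with $f_m=1$ and largest element $f_1=a_m$, for which (5) is equivalent to $0<\{h\}<\delta/f_1$.

*Proof:* Introduce the linear forms
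$$A_j(x)=\sum_{i\in W_j}c_{j,i}x_i,\qquad R_j(x)=\kappa_jA_j(x)+\sum_{i\in C_j}K_ix_i.$$
The form $R_j$ involves only $x_{j+1},\dots,x_m$, and its coefficients are nonnegative integers by (A2). It is nonzero by (A3), because $j+1\in W_j\cup C_j$. Hence
$$f_m=1,\qquad f_j=R_j(f)\quad(j=m-1,\dots,1)$$
defines positive integers.

The set $\{j+1\}\cup W_{j+1}$ is the disjoint union of $W_j$ and $C_j$. By (12), $c_{j+1,i}=(1+\kappa_ja_j)c_{j,i}$ on $W_j$, and $c_{j+1,i}=K_ia_j$ on $C_j$. Thus
$$a_{j+1}x_{j+1}+A_{j+1}(x)=a_jR_j(x)+A_j(x).$$
Since $A_1=0$, induction on $j$ gives
$$x_l=R_l(x)\text{ for all }l<j\quad\Longrightarrow\quad x_1=a_jx_j+A_j(x). \tag{13}$$
Taking $x=f$ and using $a_j\ge1$ shows that $f_1\ge f_j$. Taking also $j=m$ shows that $f_1=a_m$.

Suppose that $h$ satisfies (5), and put $x_i=\{f_ih\}\in(0,\delta)$. Then $x_j\equiv R_j(x)\pmod 1$ for all $j<m$. We prove by induction that these congruences are equalities.

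If equality holds for all $l<j$, then (13) gives $0\le A_j(x)<x_1<\delta$. By (A3) and (A1),
$$0<R_j(x)<\delta\Big(\kappa_j+\sum_{i\in C_j}K_i\Big)\le1.$$
Both $x_j$ and $R_j(x)$ lie in $(0,1)$, so they are equal. This completes the induction.

Now (13) with $j=m$ gives $f_1\{h\}=a_mx_m=x_1\in(0,\delta)$. Conversely, if $0<\{h\}<\delta/f_1$, then $\{f_qh\}=f_q\{h\}\in(0,\delta)$ for every $q$. ∎

*Proof of Theorem 2:* By Lemma 4, it suffices to find, for each of the three terms in (11), an admissible schedule whose $a_m$ is at least that term.

The schedule $p(i)=i-1$, $K_i=2$, $\kappa_j=0$ is always admissible and gives $a_m=2^{m-1}\ge2$. We may therefore ignore any term that is at most $2$.

**Case 1. The first term.** We may assume $\delta<1/16$. Put $\Lambda=\log_2(1/\delta)$ and $w=\lfloor1/(4\delta)\rfloor\ge4$, so that
$$\Lambda-3\le\log_2w\le\Lambda-2.$$
Choose
$$p(i)=\lceil(i-1)/w\rceil,\qquad K_i=\lceil2^{-i}/\delta\rceil,\qquad\kappa_j=w.$$
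Each $C_j$ has at most $w$ elements, so the left side of (A1) is at most $2w+1/(2\delta)\le1/\delta$. Conditions (A2) and (A3) hold because $w$ is a positive integer.

For $m=2$, the bound $a_2=K_2\ge1/(4\delta)$ suffices. Let $m\ge3$. By (12),
$$wa_i\ge K_i\prod_{l=p(i)}^{i-1}(wa_l).$$
Hence Lemma 3 applies with $u_i=\log_2(wa_i)$, $g_1=\log_2w\ge\Lambda-3$, and $g_i=\log_2K_i\ge\Lambda-i$ for $i\ge2$.

If $p(j)=k+1$, then $j\ge kw+2$. Summing over $j$ for each $k\ge1$ gives
$$\varepsilon_i\le\sum_{k\ge1}2^{-k(w-1)}\le2^{2-w}.$$
The identities $1+\sum_{i<m}2^{m-1-i}=2^{m-1}$ and $m+\sum_{i<m}i2^{m-1-i}=2^m-1$ give
$$g_m+\sum_{i<m}2^{m-1-i}g_i\ge2^{m-1}\Lambda-(2^m-1)-2^{m-1}\ge2^{m-1}(\Lambda-3).$$
Moreover, $2^{2-w}(\Lambda-3)\le2^{2-w}\log_2w\le1/2$. Lemma 3 thus yields
$$u_m\ge2^{m-1}(\Lambda-7/2)\ge2^{m-1}(\Lambda-4)+2.$$
Subtracting $\log_2w\le\Lambda-2$ gives $\log_2a_m\ge(2^{m-1}-1)(\Lambda-4)$, as required.

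**Case 2. The second term.** We may assume $\delta<1/2$. Let $k\ge0$ be the least integer with $2+2^{-k}\le1/\delta$. Minimality gives $2^{-k}\ge1-2\delta$. It therefore suffices to obtain $\log_2a_m\ge2^{m-k-5}$, and we may assume $m-k\ge6$. Choose
$$p(i)=i-1,\quad K_i=2\qquad(2\le i\le k+1),$$
$$p(k+i)=k+\lfloor i/2\rfloor,\quad K_{k+i}=1\qquad(2\le i\le m-k),$$
with $\kappa_j=0$ for $j\le k$ and $\kappa_j=2^{-k}$ for $j>k$.

The left side of (A1) is at most $2+2^{-k}$, and (A3) is immediate. Since $a_{k+1}=2^k$, induction in (12) shows that $c_{j,i}$ is an integer multiple of $2^k$ for every $i>k+1$. This gives (A2).

The integers $b_i=2^{-k}a_{k+i}$ satisfy $b_1=b_2=1$, $b_3=2$, and
$$b_i=b_{\lfloor i/2\rfloor}\prod_{\lfloor i/2\rfloor<l<i}(1+b_l).$$
Apply Lemma 3 to $u_i=\log_2b_i$, $i\le m-k$, with $g_3=1$ and all other $g_i=0$. Here
$$\varepsilon_3\le\sum_{j\ge8}2^{-\lceil j/2\rceil}=\frac3{16}.$$
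Therefore $\log_2a_m\ge\frac{13}{16}2^{m-k-4}\ge2^{m-k-5}$.

**Case 3. The third term.** We may assume $m\ge9$. Put $w=\lceil\log_2m\rceil+1$. Then $2m\le2^w<4m$ and $w+2\le2w-2\le m$. Choose $K_i=1$ and
$$p(i)=\begin{cases}\lfloor i/2\rfloor,&i<2w,\\ i-w,&i\ge2w,\end{cases}\qquad\kappa_j=\begin{cases}0,&j<w,\\1,&j\ge w.\end{cases} \tag{14}$$
For $j<w$, we have $2j\in C_j\subset\{2j,2j+1\}$. For $j\ge w$, we have $C_j\subset\{j+w\}$. The schedule is thus admissible for every $\delta\le1/2$.

Here $a_1=\dots=a_w=1$, $a_{w+1}=2$, and $1+\kappa_la_l\ge a_l$ for every $l<m$. Apply Lemma 3 to $u_i=\log_2a_i$, with $g_{w+1}=1$ and all other $g_i=0$. Since $\varepsilon_{w+1}\le m2^{-w}\le1/2$,
$$\log_2a_m\ge2^{m-w-3}\ge2^{m-5}/m.$$
This completes the proof. ∎

### C. The interplay between the graph and the worst-case density

The leader of Theorem 2 has $d(S)=\delta/f_1$. Combining this with Theorem 1 gives the following result.

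**Corollary 1.** Under Assumption 1, for every $m\ge2$,
$$(\delta/48)^{2^{m-1}}\le d_m\le(16\delta)^{2^{m-1}}$$
and
$$\frac{2^m}{32}\max\Big\{1-2\delta,\frac1m\Big\}\le\log_2\frac1{d_m}\le2^{m-1}\log_2\frac{48}\delta.$$

The first pair of bounds identifies the exponent of $\delta$ exactly. The second shows that $\log(1/d_m)=\Theta(2^m)$ on any fixed graph for which $H$ has a nonreal eigenvalue. If the spectrum is real, it gives $\log_2\log_2(1/d_m)=m+O(\log m)$.

**Remark 2.** Taking $\delta=1/2$ gives the sine analogue of the bounds in [8], [9]. Any $m\ge2$ sines with positive integer frequencies agree in sign on a fraction at least $2\cdot96^{-2^{m-1}}$ of a period. For suitable frequencies, the fraction is at most $2^{-2^m/(32m)}$. These frequencies can be taken distinct, since replacing a repeated one only adds a constraint. For cosines, the fraction is always at least $4^{1-m}$ [8, Theorem 1.3].

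**Remark 3.** Very small densities require rationally dependent, widely spread frequencies. Rational independence gives $d(S)=\delta^m$. If all frequency ratios are at most $R$, take $L_i=\lceil2R/\delta\rceil$ in Lemma 2. Every point of $\delta/(2f_1)+B$ then satisfies (5), so $d(S)\ge\lceil2R/\delta\rceil^{-m}$.

**Remark 4.** Theorem 1 does not extend to all unstable leaders. If $S$ has an eigenvalue $\lambda$ with $\operatorname{Re}\lambda>0$, the argument in Appendix A shows that convergence requires
$$\big|1-\mu\nu(1-e^{-\lambda h})/\lambda\big|\le e^{-h\operatorname{Re}\lambda}$$
for every eigenvalue $\nu$ of $H$. For large $h$, two distinct eigenvalues cannot both satisfy this inequality. In that case $\mathcal H$ is bounded.

### D. The limit of cancelling the imaginary parts

Section III-F of [1] proposes replacing $H$ by $DH$, where $D$ is diagonal and $DH$ has real positive eigenvalues. Lemma 1 then holds with $\delta=1/2$, and Theorem 1 guarantees a density of at least $96^{-2^{m-1}}$. No other choice of real scalar node gains or edge weights avoids doubly exponential decay.

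**Theorem 3.** Let $m\ge2$, and take the leader of Theorem 2 for $\delta=1/2$. Replace $\mu H$ in (4) by any real $N\times N$ matrix $M$, which may depend on $h$. If the error converges from every initial condition, then
$$\langle h\rangle<\frac1{2f_1}.$$
The periods satisfying this inequality have density $1/f_1\le2^{-2^m/(32m)}$.

*Proof:* Let $\nu$ be an eigenvalue of $M$, and put $x_q=\{f_qh\}$. The necessary condition (15) in Appendix A holds for both $\nu$ and its conjugate. Adding the two inequalities gives
$$\operatorname{Re}(\nu)\sin(2\pi x_q)>0\qquad\text{for every }q.$$
Hence all the numbers $\sin(2\pi f_qh)$ have the same strict sign. Either $h$ or $-h$ therefore satisfies (5) with $\delta=1/2$, and Theorem 2 applies. ∎

**Remark 5.** The restriction to scalar coupling is essential. Under Assumptions 1 and 2, suppose that no $f_qh$ is an integer. The sum in (3) can then be premultiplied by the matrix $(\int_0^he^{S\tau}d\tau)^{-1}e^{Sh}$. This gives $F=(I_N-\mu H)\otimes e^{Sh}$, which is Schur for small $\mu>0$.

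## IV. Inter-Window Analysis

By Lemma 1, the first window of $\mathcal H$ is $(0,h_1)$, where $h_1=\delta/f_1$. The second begins at $h_2=\inf\{h\in\mathcal H:h>h_1\}$. A designer who cannot sample within the first window must use a period of at least $h_2$. Define the worst-case ratio
$$\Gamma_m=\sup_{S\in\mathcal S_m}\frac{h_2}{h_1}.$$

**Theorem 4.** Under Assumption 1, for every $m\ge1$,
$$(16\delta)^{-(2^m-1)}\le\Phi_{m+1}\le\Gamma_m\le(48/\delta)^{2^m-1}.$$
Moreover, some $S\in\mathcal S_m$ has $\rho_T(S)\le1/\Phi_{m+1}$ at $T=\delta$.

*Proof:* For any finite $T$ with $h_1\le T\le h_2$, we have $\rho_T=h_1/T$. The upper bound follows from (6).

For the lower bound, take the $m+1$ frequencies given by Theorem 2 and delete $f_{m+1}=1$. The deleted frequency imposes no restriction on $0<h<\delta$. The remaining leader therefore has
$$\mathcal H\cap(0,\delta)=(0,\delta/f_1).$$
Thus $h_2/h_1\ge f_1\ge\Phi_{m+1}$ and $\rho_\delta=1/f_1$. The leftmost inequality is part of (11). ∎

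**Remark 6.** The exponent $2^m-1$ in (6) is therefore optimal as $\delta\to0$. On a fixed graph, $\log_2\log_2\Gamma_m$ equals $m+O(1)$ if $\delta<1/2$, and $m+O(\log m)$ if $\delta=1/2$.

For fixed $T$, dominated convergence shows that $\rho_T$ is continuous in the frequencies. Scarcity over a finite horizon thus persists on an open set of frequency vectors, which includes rationally independent ones.

## V. Numerical Examples

### A. Example 1: An undirected network

Let $\delta=1/2$, and use schedule (14) with $w=3$ and $m=7$. Lemma 4 gives the frequencies
$$308,\quad147,\quad161,\quad103,\quad44,\quad14,\quad1.$$
Their defining relations are
$$308=147+161,\qquad147=103+44,\qquad161=103+44+14,$$
$$103=2\cdot44+14+1,\qquad44=3\cdot14+2\cdot1,\qquad14=14\cdot1.$$
A convergent observer (3) exists exactly when $0<\{h\}<1/616$.

For larger $m$, the same schedule satisfies $a_i=a_{i-3}(1+a_{i-2})(1+a_{i-1})$ for $i\ge6$, with $(a_3,a_4,a_5)=(1,2,6)$. The resulting densities are as follows.

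| $m$ | Largest frequency | Density | Density for rationally independent frequencies |
|---|---|---|---|
| 7 | $308$ | $1.6\times10^{-3}$ | $7.8\times10^{-3}$ |
| 8 | $40\,788$ | $1.2\times10^{-5}$ | $3.9\times10^{-3}$ |
| 9 | $264\,679\,821$ | $1.9\times10^{-9}$ | $2.0\times10^{-3}$ |
| 10 | $\approx3.3\times10^{15}$ | $1.5\times10^{-16}$ | $9.8\times10^{-4}$ |

### B. Example 2: A directed ring

Take the ring of Remark 1 with five followers. The eigenvalues of largest phase are approximately $0.850\pm0.897\jmath$, so $\delta\approx0.241<1/4$.

For $m=5$, the schedule $p(i)=K_i=1$, $\kappa_1=0$, $\kappa_2=\kappa_3=\kappa_4=4$ is admissible. It gives the frequencies
$$44\,205,\quad35\,364,\quad8\,420,\quad420,\quad1.$$
Their density is about $5.5\times10^{-6}$, compared with $\delta^5\approx8.2\times10^{-4}$. Deleting the last frequency leaves a leader with four frequencies for which $h_2\ge44\,205\,h_1$.

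## VI. Conclusions

On a leader-rooted graph, and for leaders satisfying Assumption 2, the observer of [1] always has a positive density of non-pathological periods. The best guarantee that is independent of the frequencies is doubly exponentially small in their number, even with arbitrary real scalar gains. We determined the exact exponents of $\delta$ for the worst-case density and the first gap. We also determined the order in $m$ of their logarithms when $H$ has a nonreal eigenvalue. For a real spectrum, the order of $\log(1/d_m)$ between $2^m/m$ and $2^m$ remains open.

## Appendix A

*Proof of Lemma 1:* For necessity, allow any real matrix $M$ in place of $\mu H$. Fix $q$, and put $x_q=\{f_qh\}$. Choose nonzero row vectors with $yM=\nu y$ and $zS=2\pi\jmath f_qz$. By (4), $\chi_k=(y\otimes z)\tilde\eta(t_k)$ satisfies
$$\chi_{k+1}=e^{2\pi\jmath x_q}\big[(1-\zeta)\chi_k+\zeta\,(y\otimes z)\bar\eta(t_k)\big],\qquad\zeta=\frac{\sin(\pi x_q)}{\pi f_q}\,\nu e^{-\jmath\pi x_q}.$$

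Real initial errors can make $|\chi_0|$ arbitrarily large, while the bound on $\bar\eta(t_k)$ is independent of the initial error. If $\zeta=0$, then $|\chi_k|$ is constant. If $\zeta\ne0$ and $\operatorname{Re}\zeta\le0$, then $|1-\zeta|>1$, and $\chi_k$ diverges for large $|\chi_0|$. Convergence therefore requires
$$\sin(\pi x_q)\operatorname{Re}\big(\nu e^{-\jmath\pi x_q}\big)>0 \tag{15}$$
for every $q$ and every eigenvalue $\nu$ of $M$.

For $M=\mu H$, the angle $\operatorname{Arg}\nu-\pi x_q$ lies in $(-3\pi/2,\pi/2)$. Hence (15) means $0<\pi x_q<\pi/2+\operatorname{Arg}\nu$. The spectrum is closed under conjugation, so the least argument is $-\theta$. Thus (15) is equivalent to (5).

Conversely, assume (5). Triangularizing $H$ and $S$ shows that the eigenvalues of $F$ are
$$e^{\lambda h}-\mu\nu\int_0^he^{\lambda\tau}d\tau,$$
where $\lambda$ and $\nu$ range over the eigenvalues of $S$ and $H$. Each lies in the open unit disc for all sufficiently small $\mu>0$:

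- For $\operatorname{Re}\lambda<0$, this follows by continuity at $\mu=0$.
- For $\lambda=0$, it follows from $\operatorname{Re}\nu>0$.
- For $\lambda=\pm2\pi\jmath f_q$, it follows from (15) and conjugation.

Hence $F$ is Schur for small $\mu$. Since $\bar\eta(t_k)\to0$, (4) gives $\tilde\eta(t_k)\to0$. Between samples, $\|\tilde\eta(t)\|$ is at most a constant times $\|\tilde\eta(t_k)\|+\|\bar\eta(t_k)\|$, so $\tilde\eta(t)\to0$. ∎

## Appendix B

*Proof of Lemma 2:* Divide $[0,1)^l$ into $Q$ half-open boxes with side lengths $1/L_i$. Assign a time $t$ to the box containing $(\{f_1t\},\dots,\{f_lt\})$. Two times assigned to the same box differ by an element of $B$. Applying this to $0,\tau,\dots,Q\tau$ proves the first claim.

Some box receives a set $A\subset(0,T)$ of measure at least $T/Q$. For $a\in A$, the positive part of $A-a$ lies in $B\cap(0,T)$ and has measure at least $|A|-(a-\inf A)$. Letting $a$ tend to $\inf A$ proves the second claim. ∎

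## Appendix C

*Proof of Lemma 3:* Call a sequence $i=l_0<\dots<l_t=m$ *allowed* if $l_{s-1}\ge p(l_s)$ for every $s\ge1$. Let $P_i$ count the allowed sequences starting at $i$, with $P_m=1$. Repeated substitution in the assumed inequalities gives
$$u_m\ge\sum_{i\le m}P_ig_i.$$

Fix $i<m$, and choose the intermediate terms as a uniformly random subset of $\{i+1,\dots,m-1\}$. If the resulting sequence is not allowed, then some $j\le m$ has $p(j)>i$ and none of $p(j),\dots,j-1$ is chosen. For a given $j$, this event has probability $2^{p(j)-j}$. The union bound gives $P_i\ge(1-\varepsilon_i)2^{m-1-i}$, which proves the lemma. ∎
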